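\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}

\title{Sharp Frequency Laws for the Training of\\ Deep Convolutional Decoder Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long gradient descent takes to learn each spatial frequency of an image with a deep ReLU convolutional decoder. All layers are trained, and the number $L$ of upsampling stages is arbitrary. We assume circular padding and a parity condition that ordinary kernels of even size satisfy. Each Fourier coefficient of the error then decays at its own rate, once the number of channels is polynomial in the training time and polylogarithmic in the number of pixels. We prove three laws for these rates. First, with bilinear upsampling or any smoother B-spline, the frequency $\nu$ is learned in time of order $\nu+\nu^3/(L(L-\log_2\nu))$, with constants independent of the depth. Second, nearest-neighbor upsampling lowers the exponent $3$ to $5/2$, and to $2$ on the frequency axes. Third, with transposed convolutions, the learning time is governed by the arithmetic order of the frequency and not by its size. The checkerboard is among the first patterns learned, and the lowest nonzero frequency is among the last. Consequently, early stopping denoises at the minimax rate on every Sobolev ball in the first two cases, and fails on a single sinusoid in the third.
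\end{abstract}

\section{Introduction}

This paper asks in which order, and how fast, a convolutional decoder learns the spatial frequencies of an image. Decoders are widely seen to learn low frequencies first. \citet{tang2023} regarded this as a defect and sought its cause in the convolution, padding and upsampling operations. Their theorems omit the activation function, and they describe random weights, single operations or a single gradient step. The same phenomenon is the usual explanation of the deep image prior \citep{ulyanov2018}, where it has been proved for a network with one hidden layer \citep{heckel2020}.

We keep the ReLU layers, train all weights, and let the depth grow with the resolution. We first show that training acts on each frequency $k$ of an $N\times N$ image separately, on a time scale $\tau(k)$. We then determine $\tau(k)$, with the following conclusions.

$\bullet$ \emph{A cubic law for bilinear upsampling.} Up to logarithms, $\tau(k)$ grows as $|k|^3$. We find the logarithmic factors too, so that our upper and lower bounds match up to a constant at every depth and every nonzero frequency. Smoother B-spline filters obey the same law. The size of the learned kernels plays no role.

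$\bullet$ \emph{An anisotropic law for nearest-neighbor upsampling.} Up to logarithms, $\tau(k)$ grows as $|k_1|^2(1+|k_2|)^{1/2}$ for $|k_1|\ge|k_2|$. Horizontal and vertical stripes are learned polynomially faster than diagonal ones.

$\bullet$ \emph{An arithmetic law for transposed convolution.} Here low frequencies are not learned first. The checkerboard takes time of order $1$, while the lowest nonzero frequency takes time of order $N^2/L$, the longest of all.

$\bullet$ \emph{A dichotomy in denoising.} Early stopping is minimax rate optimal for interpolating decoders. It is not even consistent for transposed convolutions.

\textbf{Scope of the results.} We study one image, a Gaussian latent code and plain gradient descent, in the kernel regime. The width is finite and need not be comparable to the image size. For a fixed training time, polylogarithmically many channels suffice, so the decoder may have far fewer parameters than pixels. The required width is nevertheless much larger than those used in practice. We make no claim about feature learning or adaptive optimizers.

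\section{Related work}

Many studies measure frequency in the input space of a network \citep{rahaman2019,xu2019}. For that notion, the spectra of deep tangent kernels are well understood \citep{bietti2021,geifman2022}. \textbf{Our frequencies are those of the generated image}, as in \citet{tang2023}.

For this notion, most evidence is experimental or concerns linear filters \citep{odena2016,chakrabarty2019,schwarz2021}. The closest theorem is due to \citet{heckel2020}. They diagonalized the training of a generator with one hidden layer and one fixed filter, and deduced a denoising bound. \citet{jahn2024} obtained optimal regularization rates for the same model, assuming polynomially decaying eigenvalues. Both works need more channels than pixels.

For deep generators, \citet{cheng2019}, \citet{tachella2021} and \citet{radha2022} derived recursions for the limiting kernels. \citet{tachella2021} noted that, with a noise input and no resampling, all nonzero frequencies have the same eigenvalue. To our knowledge, the spectrum has not been determined for deep decoders with upsampling. The survey of \citet{alkhouri2025} lists the difficulty of analyzing the kernel beyond two layers as a limitation of the theory. In comparison, we derive the decay of the eigenvalues from the architecture, uniformly in the depth.

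Our proofs use several known ideas. The tangent kernel is due to \citet{jacot2018}, its convolutional form to \citet{arora2019}, and the ReLU formulas to \citet{cho2009}. Controlling changed activation patterns through sparse vectors is an idea of \citet{allenzhu2019}. The large-depth behavior of ReLU correlations appears in \citet{hayou2019}. \citet{liang2020} expanded compositional kernels over random trees, and we combine such an expansion with the factorization of spline subdivision by \citet{lane1980}.

\section{Training in the frequency domain}

\textbf{Preliminary 1, the decoder.} The decoder has $L\ge2$ stages and $C$ channels. Each stage consists of one upsampling operation and $d\ge1$ convolutional layers. Stage $l$ works on the grid $\Z_{N_l}^2$, where $N_l=2^lN_0$ and $N=N_L$. Upsampling acts on each channel by
\[
(Ux)(y)=\sum\nolimits_{i\in\Z^2}g(y-2i)\,x(i).
\]
The filter $g$ has an order $p\ge0$. For $p\ge1$, it is the B-spline filter $g(y)=4^{1-p}\binom p{y_1}\binom p{y_2}$. Thus $p=1$ is nearest-neighbor upsampling, and $p=2,3$ are the two usual forms of bilinear upsampling. For $p=0$, we set $g=2\delta_0$, where $\delta_0$ is the unit impulse. This is zero insertion, which forms a transposed convolution together with the next layer.

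The latent code $x^0:\Z_{N_0}^2\to\R^C$ has independent $\mathcal N(0,1)$ entries and is not trained. With $\sigma(h)=\sqrt2\max(h,0)$, the layers $n=1,\dots,dL$ and the output image $f$ are
\begin{equation}\label{eq:net}
h^n(y)=\frac1{\sqrt C}\sum_{a}\sqrt{w^n_a}\,W^n_a\,(U^{(n)}x^{n-1})(y+a),\qquad x^n=\sigma(h^n),\qquad f=\frac{W^{dL+1}x^{dL}}{\sqrt C}.
\end{equation}
Here $U^{(n)}=U$ in the first layer of a stage, and $U^{(n)}$ is the identity otherwise. The offset $a$ ranges over a $K\times K$ window, on which $w^n$ is a fixed probability vector. The choice $w^n_a=K^{-2}$ is the standard scaling. The weights $W_a^n\in\R^{C\times C}$ and $W^{dL+1}\in\R^{1\times C}$ start with independent $\mathcal N(0,1)$ entries. We collect them in a vector $\W$.

\textbf{Preliminary 2, gradient descent and the Fourier transform.} For an image $f$, let
\[
\hat f(k)=N^{-2}\sum\nolimits_yf(y)e^{-2\pi i k\cdot y/N},\qquad \|f\|^2=N^{-2}\sum\nolimits_yf(y)^2=\sum\nolimits_k|\hat f(k)|^2 .
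\]
We represent $k\in\Z_N^2$ so that $|k_1|,|k_2|\le N/2$. Given a target $f^*$, we run gradient descent on $\frac12\|f-f^*\|^2$ over all of $\W$, with step size $\eta$ and the convention $\sigma'(0)=0$. The output after $t$ steps is $f_t$, and the error is $e_t=f_t-f^*$.

Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and $d$.

\begin{assumption}\label{ass}
\emph{The padding is circular, and $N_0\ge\max(1,2p)$. In the first layer of each stage, each of the four classes of offsets modulo $2$ has total weight $1/4$ under $w^n$.}
\end{assumption}

The parity condition holds for the standard scaling whenever $K$ is even, that is, when the kernel size is divisible by the stride \citep{odena2016}. It also holds for $3\times3$ kernels with $w=(\frac14,\frac12,\frac14)^{\otimes2}$. The remaining layers are unrestricted. The assumption makes the limiting kernel translation invariant, so that each frequency has a rate of its own. It is in force throughout the paper.

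We now define these rates. Let
\[
\varphi(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad
(SF)(r)=\sum_i\mu(r-2i)F(i),\qquad \mu(r)=\frac14\sum_zg(z)g(z-r).
\]
Let $S^{(n)}=S$ in the first layer of a stage, and let $S^{(n)}$ be the identity otherwise. Starting from $\Gamma^0=\Theta^0=\delta_0$, define functions of the offset between two sites by
\begin{equation}\label{eq:rec}
\Sigma^n=S^{(n)}\Gamma^{n-1},\quad \rho^n=\frac{\Sigma^n}{\Sigma^n(0)},\quad \Gamma^n=\Sigma^n(0)\varphi(\rho^n),\quad \Theta^n=\Gamma^n+\varphi'(\rho^n)\,S^{(n)}\Theta^{n-1}.
\end{equation}
The \emph{rate} $\lambda(k)$ is the $k$-th Fourier coefficient of $\Theta^{dL}$. The \emph{learning time} is $\tau(k)=1/\lambda(k)$.

\begin{theorem}\label{th:dyn}
(Proof in Appendix~\ref{app:dyn}.) There is a polynomial $\Pi$ in $L$, $K$ and $\log(CN/\delta)$, depending only on $p$ and $d$, with the following property. Let $T,B\ge1$, $\varepsilon,\delta\in(0,1)$, $0<\eta\le1/(dL+1)$, and
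\[
C\ge\Pi\,B^2T^8\varepsilon^{-6}.
\]
Then, with probability at least $1-\delta$, for all targets with $\|e_0\|\le B$ and all $t\le T/\eta$,
\[
\sum\nolimits_k\big|\hat e_t(k)-(1-\eta\lambda(k))^t\,\hat e_0(k)\big|^2\le\varepsilon^2\|e_0\|^2 .
\]
\end{theorem}

\emph{Understanding the learning time.} An error at the frequency $k$ is halved after a number of steps of order $\tau(k)/\eta$. The recursion \eqref{eq:rec} does not contain $K$, so the learning times do not depend on the size of the learned kernels. What remains is to solve \eqref{eq:rec}. This is the main difficulty, because every ReLU layer mixes all frequencies and every upsampling operation aliases them.

\section{Frequency laws}

For $k\ne0$, we measure frequency in cycles per latent site and put
\[
\nu=\max\Big(1,\frac{\max_i|k_i|}{N_0}\Big),\qquad \nu'=\max\Big(1,\frac{\min_i|k_i|}{N_0}\Big),\qquad \ell=L-\log_2\nu\ \ge1 .
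\]
Up to a constant factor, $\ell$ counts the stages whose grid is fine enough to carry the frequency $k$.

\subsection{Effects of bilinear and smoother upsampling}

\begin{theorem}\label{th:bil}
(Proof in Appendix~\ref{app:law}.) Let $p\ge2$. For every depth $L$ and every $k\neq0$,
\[
\tau(k)\asymp N_0^2\Big(\nu+\frac{\nu^3}{L\,\ell}\Big).
\]
\end{theorem}

We draw three conclusions.

(1) Low frequencies are learned first at every depth. Up to a constant factor, $\tau$ is an increasing function of $|k|$.

(2) There are two regimes. The learning time is linear in $\nu$ for $\nu\le L$, and cubic up to logarithms beyond that point.

(3) The exponent saturates. Along an axis, the power response of the linear upsampling cascade decays as $\nu^{-2p}$, yet the exponent here is $3$ for all $p\ge2$. High frequencies are supplied by the kink of the ReLU. The same exponent holds for a fully connected ReLU network on a two-dimensional sphere \citep{bietti2021}.

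\subsection{Effects of nearest-neighbor upsampling}

\begin{theorem}\label{th:nn}
(Proof in Appendix~\ref{app:law}.) Let $p=1$. For every depth $L$ and every $k\ne0$,
\begin{equation}\label{eq:nn1}
\tau(k)\lesssim N_0^2\Big(\nu^{3/2}+\frac{\nu^{5/2}}{L\,\ell}\Big).
\end{equation}
The reverse inequality holds in each region $\nu'\ge\kappa\nu$, with a constant that also depends on $\kappa>0$. Moreover, for every $k\ne0$,
\begin{equation}\label{eq:nn2}
L^{-2}N_0^2\,\nu^2\sqrt{\nu'}\ \lesssim\ \tau(k)\ \lesssim\ N_0^2\,\nu^2\sqrt{\nu'} .
\end{equation}
\end{theorem}

\textbf{(Conclusion)} The set of learned frequencies is shaped like a cross. For fixed $N_0$ and up to logarithms, at time $T$ it reaches $T^{1/2}$ along the axes and only $T^{2/5}$ along the diagonals.

\subsection{Effects of the transposed convolution}

\begin{theorem}\label{th:zero}
(Proof in Appendix~\ref{app:zero}.) Let $p=0$. There are numbers $c_n\asymp1$ and $\lambda_{\min}\asymp L/N^2$ such that, for every $k$,
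\[
\lambda(k)=\lambda_{\min}+\sum_{n=0}^{L-1}c_n4^{-n}\,\mathbf 1\big[2^nk\equiv0\bmod N\big].
\]
\end{theorem}

\textbf{(Conclusion)} A frequency of order $2^n<2^L$ in the group $\Z_N^2$ has $\tau(k)\asymp\min(4^n,N^2/L)$. In particular, the checkerboard $k=(N/2,N/2)$ has $\tau(k)\asymp1$. All other frequencies have exactly the same learning time, which is the largest one. They make up at least three quarters of the spectrum and include $k=(1,0)$.

\subsection{Consequences for denoising}

Let $\mathcal X_\beta=\{x:\sum_k(1+|k|)^{2\beta}|\hat x(k)|^2\le1\}$. We observe $x+z$, where $x\in\mathcal X_\beta$ and $z$ has independent $\mathcal N(0,1)$ pixels. The minimax squared error is of order $N^{-2\beta/(\beta+1)}$ \citep{pinsker1980}. As is customary, we subtract the initial output. That is, we train on $f^*=f_0+x+z$ with $\eta=1/(dL+1)$, and return $x_t=f_t-f_0$.

\begin{corollary}\label{co:den}
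(Proof in Appendix~\ref{app:den}.) Fix $p,d,K,N_0$ and $\beta>0$, on which the constants may now depend. Let $L$ be large, and let $C$ exceed a sufficiently large fixed power of $N$.

(a) If $p\ge1$, there is a step $t$ with $\eta t\le N^3$ such that, for each $x\in\mathcal X_\beta$, we have $\|x_t-x\|^2\lesssim N^{-2\beta/(\beta+1)}$ with probability at least $0.99$.

(b) If $p=0$ and $x(y)=2^{-\beta}\cos(2\pi y_1/N)$, then with probability at least $0.99$, we have $\|x_t-x\|^2\gtrsim1$ for all $t$ with $\eta t\le N^3$.
\end{corollary}

The horizon in (b) is much longer than the time $N^2/L$ needed to fit the whole noisy image.

\section{Comparison with reported experiments}

We ran no new experiments. Three published observations agree qualitatively with the theorems, although the networks involved differ from \eqref{eq:net}.

$\bullet$ \textbf{Ranking of upsampling operations.} \citet{schwarz2021} found that nearest-neighbor upsampling suppresses high frequencies, that bilinear upsampling does so more strongly, and that zero insertion favors checkerboards. This matches the three laws.

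$\bullet$ \textbf{Need for a fixed filter.} \citet{heckel2020} found that a generator with only learned filters fits an image barely faster than noise, and that the gap closes as the width grows. This matches Theorem~\ref{th:zero}.

$\bullet$ \textbf{Early removal of the grid.} \citet{tang2023} saw the grid of spectral peaks disappear in the first few epochs. These peaks are the fast frequencies of Theorem~\ref{th:zero}. Our model does not explain the low-frequency phase that followed in their auto-encoder.

\section{Conclusion}

We have determined the order in which a wide and deep ReLU decoder learns spatial frequencies. The order is set by the upsampling operation. Interpolation gives power laws and rate-optimal denoising, whereas zero insertion gives an arithmetic law with no preference for low frequencies. Two problems remain open. One is to treat kernels that violate the parity condition, such as $1\times1$ or uniformly scaled $3\times3$ kernels directly after upsampling. The other is to describe training beyond the kernel regime.

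\appendix
\section{Proofs of the theoretical results}

The letter $c$ denotes a positive constant that depends only on $p,d$ and may change from line to line. We begin with facts about the ReLU that all the proofs use. Let $\varphi_i$ be the $i$-fold composition of $\varphi$, and put
\[
\chi=\sum_{i=1}^d\varphi_i\prod_{i\le m<d}\varphi'(\varphi_m),\qquad \Phi(u)=\big(1-\varphi_d(1-u^{-2})\big)^{-1/2}\quad(u\ge1).
\]

\begin{lemma}\label{le:relu}
(a) The functions $\varphi_d,\varphi_d',\chi$ have nonnegative Taylor coefficients and are positive at $0$. Also $\varphi_d(1)=\varphi_d'(1)=1$. For odd $m$, the $m$-th coefficient of $\varphi_d'$ is $\gtrsim m^{-3/2}$.

(b) $\Phi(u)-u\asymp1$ and $|\log\Phi'(u)|\lesssim u^{-2}$. In particular, $0\le\varphi_d(\rho)-\rho\lesssim(1-\rho)^{3/2}$ on $[0,1]$.

(c) As functions of $w=\sqrt{1-\rho}\in[0,1]$, $\chi(\rho)$ is Lipschitz and $1-\varphi_d'(\rho)$ has derivative $\asymp1$.

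(d) The kernels in \eqref{eq:rec} are nonnegative and positive semidefinite, $c\le\Sigma^n(0)\le1$, and $\Theta^n\le n+1$.
\end{lemma}

\begin{proof}
Part (a) follows from $\varphi(0)=1/\pi$, $\varphi'(\rho)=\frac12+\frac1\pi\arcsin\rho$ and the chain rule.

For (b) and (c), first let $d=1$. The angle $\theta=\arccos\rho=2\arcsin(w/\sqrt2)$ is smooth in $w\in[0,1]$ with positive derivative, and $1-\varphi'=\theta/\pi$. Next, $\varphi(\rho)-\rho=(\sin\theta-\theta\cos\theta)/\pi$ equals $w^3$ times a smooth positive function of $w$. Hence $\Phi(u)-u$ is a smooth positive function of $1/u\in[0,1]$. Since $\varphi'>0$, we also have $\Phi'>0$. This proves the case $d=1$. It also shows that $w\mapsto\sqrt{1-\varphi}$ is smooth with positive derivative, so the chain rule gives the general case.

In (d), positivity follows from (a) and the Schur product theorem, and the upper bounds follow by induction. If $p=0$, then $\Sigma^n(0)=1$. If $p\ge1$, then $S$ is an average and $\varphi(\rho)\ge\rho$. Thus $\min\Sigma^n$ does not decrease with $n$, and $\min\Sigma^2\ge\Sigma^1(0)/\pi\ge c$.
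\end{proof}

\subsection{Proof of Theorem~\ref{th:dyn}}\label{app:dyn}

We use two standard inequalities \citep{vershynin2018}. By Bernstein's inequality, an average of $C$ independent variables with subexponential norms $O(1)$ deviates from its mean by more than $t\le1$ with probability at most $2e^{-cCt^2}$. By the Hanson--Wright inequality, a standard Gaussian vector $v$ satisfies $|v^\top Mv-\operatorname{tr}M|\lesssim t\|M\|_F$ with probability at least $1-2e^{-t}$, for $t\ge1$.

\begin{proof}
Put $\Lambda=\log(CN/\delta)$. The letter $\Pi$ denotes a polynomial in $L,K,\Lambda$ that may change from line to line, and we may assume $C\ge\Pi$. Steps 1--3 concern the initial weights $\W_0$. By a union bound, their estimates hold for all layers, sites and channels together with probability at least $1-\delta$.

For a feature map $x$, let $\|x\|_*=\max_y\|x(y)\|_2$. Write $h^n=C^{-1/2}W^nPx^{n-1}$, where $Px(y)=(\sqrt{w^n_a}\,U^{(n)}x(y+a))_a$. We treat $f$ as a layer $h^{dL+1}$ with one channel and $P$ equal to the identity.

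The Gram kernel of $Px$ is the image of the Gram kernel of $x$ under a linear map $\mathcal S$. In an upsampling layer, its coefficients are $\sum_aw_ag(y+a-2i)g(y'+a-2i')\ge0$. By the parity condition, each value of $z=y+a-2i$ receives total weight $1/4$. Hence the coefficients sum to at most $1$, and $\mathcal S$ maps $F(i-i')$ to $(S^{(n)}F)(y-y')$. Both statements are clear in the other layers. In particular, $\|Px\|_*\le\|x\|_*$. Each site depends on at most $\Pi$ sites of any earlier layer.

\textbf{Step 1: the forward pass.} Given the earlier layers, the channels of $h^n$ are independent copies of a centered Gaussian field. For a centered Gaussian pair $(h,h')$ with variances $q,q'$ and correlation $\cos\theta$, we have $\mathbb E\sigma(h)\sigma(h')=\sqrt{qq'}\varphi(\cos\theta)$ and $\mathbb E\sigma'(h)\sigma'(h')=\varphi'(\cos\theta)$. The partial derivatives of the first expression in $q$, $q'$ and the covariance are nonnegative. For $q,q'\asymp1$, they sum to
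\[
1-\frac\theta\pi+\frac{\sin\theta}{2\pi}\Big(\sqrt{q/q'}+\sqrt{q'/q}\Big)\le1+O((q-q')^2).
\]
So a uniform error $\epsilon$ in the Gram kernel becomes at most $\epsilon+O(\epsilon^3)+O(\sqrt{\Lambda/C})$ in the next layer. Since $\varphi'$ is H\"older continuous with exponent $1/2$, induction gives
\begin{equation}\label{eq:gram}
\begin{aligned}
\big|C^{-1}\langle x^n(y),x^n(y')\rangle-\Gamma^n(y-y')\big|&\le\Pi C^{-1/2},\\
\big|C^{-1}\langle\sigma'(h^n(y)),\sigma'(h^n(y'))\rangle-\varphi'(\rho^n(y-y'))\big|&\le\Pi C^{-1/4}.
\end{aligned}
\end{equation}
In particular, $\|x^n\|_*\le2\sqrt C$. For small $c$, the probability that $\lceil s/2\rceil$ coordinates of $h^n(y)$ have modulus below $cs/C$ is at most $\binom C{\lceil s/2\rceil}O(cs/C)^{\lceil s/2\rceil}\le e^{-s}$. Therefore
\begin{equation}\label{eq:small}
\text{any $s\ge\Pi$ coordinates of $h^n(y)$ have Euclidean norm at least $cs^{3/2}/C$.}
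\end{equation}

\textbf{Step 2: Jacobians between layers.} For $m<n$, let $J^{n,m}(y,y')=\partial h^n(y)/\partial x^m(y')$. Let $s_0=\lfloor cC/(L^2\Lambda)\rfloor$. We claim that
\begin{equation}\label{eq:sparse}
\text{submatrices of $J^{n,m}(y,y')$ with at most $s\le s_0$ rows and columns have norm $O(\sqrt{s\Lambda/C})$.}
\end{equation}
Fix a unit perturbation of $x^m(y')$ and propagate it linearly, writing $\dot h,\dot x$ for the result. Given the earlier layers, the pairs $(h_b(y),\dot h_b(y))$ are centered Gaussian and independent over the channels $b$. The symmetry $(h,\dot h)\mapsto(-h,-\dot h)$ gives $\mathbb E\,\sigma'(h_b)^2\dot h_b^2\le\mathbb E\,\dot h_b^2$. By Bernstein's inequality, each layer multiplies $\|\dot x\|_*^2$ by at most $1+1/(dL)$, except with probability $2N^2e^{-cC/L^2}$. Outside these events, $\|\dot x^{n-1}\|_*\le2$. The inner product of $\dot h^n(y)$ with a fixed unit vector is then conditionally Gaussian, with variance at most $4/C$. The $s$-sparse unit vectors have a $\frac14$-net of size $(9C)^s$, and a union bound over pairs from this net proves \eqref{eq:sparse}.

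Splitting the matrix into blocks of size $s_0$ now gives $\|J^{n,m}(y,y')\|\lesssim\sqrt{C\Lambda/s_0}\le\Pi$. A unit perturbation of $\W$ adds a term with $\|\cdot\|_*\le2$ to each $\dot h^m$. Hence $A^n(y)=\partial x^n(y)/\partial\W$ has operator norm at most $\Pi$.

\textbf{Step 3: the initial tangent kernel.} Define
\[
\widetilde\Theta^n(y,y')=C^{-1}\big(\langle x^n(y),x^n(y')\rangle+\operatorname{tr}A^n(y)A^n(y')^\top\big).
\]
If $v$ is row $b$ of $W^n$, then
\[
\langle\nabla h_b^n(y),\nabla h_b^n(y')\rangle=C^{-1}\big(\langle Px^{n-1}(y),Px^{n-1}(y')\rangle+v^\top PA^{n-1}(y)\,(PA^{n-1}(y'))^\top v\big).
\]
The vector $v$ is independent of $x^{n-1}$ and $A^{n-1}$. By the Hanson--Wright inequality, this expression is within $\Pi C^{-1/2}$ of $\mathcal S\widetilde\Theta^{n-1}(y,y')$ for every $b$. Multiply by $\sigma'(h_b^n(y))\sigma'(h_b^n(y'))$, average over $b$, and use \eqref{eq:gram}. It follows that $\widetilde\Theta^n$ obeys \eqref{eq:rec} up to an error $\Pi C^{-1/4}$ per layer. These errors only add up, because $0\le\varphi'\le1$ and $\mathcal S$ does not increase the sup norm. At the output, we get
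\begin{equation}\label{eq:ntk0}
\big|\langle\nabla f_{\W_0}(y),\nabla f_{\W_0}(y')\rangle-\Theta^{dL}(y-y')\big|\le\Pi C^{-1/4}.
\end{equation}

\textbf{Step 4: perturbing the weights.} Suppose that feature maps $Y^n,E^n,G^n$ satisfy $Y^1=G^1$ and
\[
Y^{n}=C^{-1/2}W^nP\big(\sigma'(h^{n-1})Y^{n-1}+E^{n-1}\big)+G^n .
\]
Unrolling this recursion gives
\begin{equation}\label{eq:unroll}
Y^n=G^n+\sum\nolimits_{m<n}J^{n,m}\big(\sigma'(h^m)G^m+E^m\big).
\end{equation}
Assume that $\|G^m\|_*\le\gamma$ for $m\le n$. Assume also that, for $m<n$, $E^m$ has at most $s\le C/\Pi$ nonzero entries per site and $|E^m|\le2|Y^m|$ entrywise. Applying \eqref{eq:sparse} and \eqref{eq:unroll} on the support of $E^m$ gives $\|E^m\|_*\le\Pi\gamma+\frac12\max_{i<m}\|E^i\|_*$. So there is a polynomial $\Pi_1$, independent of $s$, such that $\|Y^n\|_*\le\Pi_1\gamma$. For $n=dL+1$, the terms $E^m$ contribute at most $\Pi_1\gamma\sqrt{s/C}$ to \eqref{eq:unroll}.

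Now let $\|\overline\W-\W_0\|_2\le R$ with $1\le R^2\le C/\Pi$, and mark the features at $\overline\W$ with a bar. Let $s=\lceil\Pi_2(CR)^{2/3}\rceil$, where $\Pi_2$ is a large enough polynomial. We apply the preceding paragraph twice.

First, take $Y^n=\bar h^n-h^n$, with
\[
G^n=C^{-1/2}(\overline W^n-W^n)P\bar x^{n-1},\qquad E^n=\bar x^n-x^n-\sigma'(h^n)Y^n .
\]
An entry of $E^n$ vanishes unless $\sigma'(\bar h^n)\ne\sigma'(h^n)$ there, in which case $|h^n|\le|Y^n|$ there. We show by induction that fewer than $s$ entries per site change in this way, and that $\|\bar x^n\|_*\le3\sqrt C$. If this holds below layer $n$, then $\|Y^n\|_*\le3\Pi_1R$. This bounds $\bar x^n$, and $s$ changes at one site would contradict \eqref{eq:small}.

Second, let $Y^n$ be the derivative of $\bar h^n$ in a unit direction $\xi$ of the weights. Then $E^n=(\sigma'(\bar h^n)-\sigma'(h^n))Y^n$ is $s$-sparse at each site, and, with $Y^0=0$,
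\[
G^n=C^{-1/2}\big(\xi^nP\bar x^{n-1}+(\overline W^n-W^n)P(\sigma'(\bar h^{n-1})Y^{n-1})\big).
\]
By induction, $\|G^n\|_*\le4$, and $G^n$ is within $\Pi R/\sqrt C$ of its value $C^{-1/2}\xi^nPx^{n-1}$ at $\W_0$. By \eqref{eq:unroll},
\begin{equation}\label{eq:stable}
\|\nabla f_{\overline\W}(y)-\nabla f_{\W_0}(y)\|_2\le\Pi\big(R/\sqrt C+\sqrt{s/C}\big)\le\Pi(R^2/C)^{1/6}.
\end{equation}

\textbf{Step 5: gradient descent.} Take $R=2\sqrt{dL+2}\,TB$. By \eqref{eq:ntk0}, \eqref{eq:stable} and the assumption on $C$, any $\W,\W'$ within distance $R$ of $\W_0$ satisfy
\[
|\langle\nabla f_{\W}(y),\nabla f_{\W'}(y')\rangle-\Theta^{dL}(y-y')|\le\varepsilon/(2T).
\]
Along a segment of weights, $f(y)$ is continuous and piecewise polynomial. Its derivative agrees almost everywhere with the one computed using $\sigma'(0)=0$. Let $\boldsymbol\Theta$ be the Fourier multiplier with symbol $\lambda$, so that $0\le\eta\boldsymbol\Theta\le I$. As long as the iterates stay in the ball, integrating along one step gives
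\[
\|e_{t+1}-(I-\eta\boldsymbol\Theta)e_t\|\le\frac{\eta\varepsilon}{2T}\|e_t\| .
\]
Thus $\|e_t\|\le2\|e_0\|$, and each step has length at most $2\eta B\sqrt{dL+2}$. By induction, the iterates stay in the ball for $t\le T/\eta$. Summing the one-step errors gives $\|e_t-(I-\eta\boldsymbol\Theta)^te_0\|\le\varepsilon\|e_0\|$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:bil} and~\ref{th:nn}}\label{app:law}

In this section $p\ge1$. We put $\alpha=1/2$ if $p=1$, and $\alpha=1$ if $p\ge2$. We write the kernel as a positive mixture of bumps, show that each bump has a single length scale, and compute the total weight at each scale.

Subscripts now count stages: $\Gamma_l=\Gamma^{dl}$, $\Theta_l=\Theta^{dl}$, $\Sigma_l=S\Gamma_{l-1}$, $q_l=\Sigma_l(0)\asymp1$ and $\rho_l=\Sigma_l/q_l$. Then \eqref{eq:rec} becomes
\begin{equation}\label{eq:stage}
\Gamma_l=q_l\varphi_d(\rho_l),\qquad\Theta_l=q_l\chi(\rho_l)+\varphi_d'(\rho_l)\,S\Theta_{l-1}.
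\end{equation}
These kernels are constant for $|r|_\infty>p(2^l-1)$. Since $N_0\ge2p$, no wrap-around occurs, so we may run the recursion on $\Z^2$. We write $F^\infty$ for the value of a kernel $F$ far from the origin.

\subsubsection*{Decomposition into atoms}

We have $S=S_1\otimes S_1$, where $(S_1\psi)(r)=2^{1-2p}\sum_i\binom{2p}{p+r-2i}\psi(i)$. Put $\psi^+=S_1\psi/(S_1\psi)(0)$. The only \emph{atom} of level $0$ is $\delta_0$ on $\Z$. An atom of level $l$ is a finite product $\psi_1^+\cdots\psi_m^+$, where the $\psi_i$ are atoms of level $l-1$. The empty product is the constant $1$. We regard each atom as given together with the tree of its construction.

Let $\mathcal K_l$ be the cone of summable nonnegative combinations of the kernels $\psi\otimes\psi$, with $\psi$ an atom of level $l$. It is closed under products, and $S\mathcal K_{l-1}\subset\mathcal K_l$. By Lemma~\ref{le:relu}(a), $\Sigma_l,\Gamma_l,\Theta_l\in\mathcal K_l$.

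Let $V(\psi)=\psi(0)-\psi(1)$ and $Q(\psi)=\frac32\psi(0)-2\psi(1)+\frac12\psi(2)$. These are the integrals of $\zeta(\omega)=1-\cos\omega$ and of $\zeta^2$ against the spectral measure of $\psi$. For a kernel $F$ on $\Z^2$, we apply $V$ and $Q$ to $F(\cdot,0)$.

\begin{lemma}\label{le:step}
Let $\psi$ be an atom, $V=V(\psi)$ and $Q=Q(\psi)$.

(a) $\psi$ is even, nonnegative and positive semidefinite, and $\psi(r+1)\le\psi(1)\psi(r)$ for $r\ge0$. If $p=1$, it is convex on $r\ge0$. Moreover, $1-\psi(r)\le|r|^{2\alpha}V$ and $2^{-p}V\le V(\psi^+)\le V/2$.

(b) If $p=1$, then $(S_1\psi)(0)=1$ and $V(S_1\psi)=V/2$. If $p\ge2$, then
\[
e^{-O(V)}\le(S_1\psi)(0)\le1,\qquad V/4-O(Q)\le V(S_1\psi)\le V/4,\qquad Q(S_1\psi)\le Q/8 .
\]
\end{lemma}

\begin{proof}
(a) The shape properties hold for $\delta_0$ and pass to products. The operator $S_1$ is linear interpolation followed by $p-1$ convolutions with $(\frac14,\frac12,\frac14)$. Both operations preserve evenness, nonnegativity and positive semidefiniteness. Consider a sequence with these properties, with $\psi(0)=1$ and with $\psi(r+1)\le t\psi(r)$ for $r\ge0$, where $t=\psi(1)$.

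After interpolation, the first ratio of consecutive values is $(1+t)/2$. The others are at most $(1+t)/2$ or $2t/(1+t)\le(1+t)/2$. Convexity on $r\ge0$ is also preserved.

After a convolution, all ratios but the first are at most $t$. The first is $(1+2t+\psi(2))/(2+2t)$. We have $\psi(2)\le t^2$, and positive semidefiniteness gives $\psi(2)\ge2t^2-1$. So the first ratio lies in $[t,(1+t)/2]$.

In both cases, the first ratio remains the largest. This proves the ratio property and the bounds on $V(\psi^+)$. The bound on $1-\psi(r)$ follows from convexity if $p=1$, and from $\zeta(r\omega)\le r^2\zeta(\omega)$ otherwise.

(b) The operator $S_1$ moves the spectral mass at $\omega$ to the two solutions of $2\omega'\equiv\omega$ modulo $2\pi$, with weights $\cos^{2p}(\omega'/2)$. Note that $\zeta(\omega')\cos^2(\omega'/2)=\zeta(\omega)/4$. For $i\le p$, the integral of $\zeta^i$ for $S_1\psi$ therefore equals the integral of $4^{-i}\zeta^i\pi_{p-i}$ for $\psi$, where $\pi_m(\omega)=\cos^{2m}(\omega/4)+\sin^{2m}(\omega/4)$. It remains to use $\pi_0=2$, $\pi_1=1$, and $\max(c,1-O(\zeta))\le\pi_m\le1$ for $1\le m\le p$.
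\end{proof}

Since $V(\psi)^2\le Q(\psi)$, summing over atoms gives, for $F\in\mathcal K_l$,
\begin{equation}\label{eq:VQ}
\begin{aligned}
p=1:&\quad (SF)(0)=F(0),\qquad V(SF)=\tfrac12V(F);\\
p\ge2:&\quad 0\le F(0)-(SF)(0)\lesssim V(F),\qquad 0\le \tfrac14V(F)-V(SF)\lesssim Q(F),\qquad Q(SF)\le\tfrac18Q(F).
\end{aligned}
\end{equation}
Write $F[r]=F(r,r)$. Each $F\in\mathcal K_l$ is nonincreasing in $|r_1|$ and $|r_2|$, and $S$ is an average. Hence
\begin{equation}\label{eq:mono}
(SF)[2r+p]\le F[r]\quad(r\ge0),\qquad (SF)[2r-p]\ge F[r]\quad(r\ge p).
\end{equation}

\subsubsection*{Every atom has one length scale}

For an atom, $\hat\psi(\omega)=\sum_r\psi(r)e^{-ir\omega}$ with $|\omega|\le\pi$. The constants in the next lemma do not depend on the tree.

\begin{lemma}\label{le:atom}
Every nonconstant atom $\psi$ of level $L$ has an \emph{index} $j\in\{0,\dots,L\}$ such that, with $n=2^{L-j}$:

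(i) $\psi(r)\lesssim e^{-c|r|/n}$ and $1-\psi(r)\lesssim(|r|/n)^{2\alpha}$;

(ii) $\hat\psi(\omega)\gtrsim n$ for $|\omega|\le c/n$;

(iii) $\hat\psi(\omega)\lesssim n(1+n|\omega|)^{-2}$ if $p=1$, and $\hat\psi(\omega)\lesssim n(1+n|\omega|)^{-7/2}$ if $p\ge2$.
\end{lemma}

\begin{proof}
Let $E_l$ be the sum of $V$ over the nodes of level $l$ in the tree. Then $E_0\ge1\ge E_L$, and Lemma~\ref{le:step}(a) gives
\[
1-\exp(-2^{-p}E_l)\le E_{l+1}\le E_l/2 .
\]
Define $j$ as the first level with $E_j\le1$. Then $E_j\asymp1$ and $\sum_{l\ge j}E_l\le2$.

Rebuild the tree above level $j$, using $S_1$ without normalization, and mark the new sequences with a tilde. They take values in $[0,1]$. By Lemma~\ref{le:step}(b), $\psi=Z\tilde\psi$ with $1\le Z\le\exp(O(\sum_{l\ge j}E_l))\lesssim1$.

(i) Consider a node of level $l\ge j$, and let $E$ be the sum of $V$ over the nodes of level $j$ in its subtree. We claim that its rebuilt sequence is at most
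\[
\exp\big(-E\,(2^{j-l}|r|-p(1-2^{j-l}))\big).
\]
For $l=j$, this follows from the ratio property. The bound passes to products. It also passes through $S_1$, which averages values at positions of modulus at least $(|r|-p)/2$. This proves the decay. Next, Lemma~\ref{le:step}(b) gives $E_{l+1}\le4^{-\alpha}e^{O(E_l)}E_l$. Hence $V(\psi)=E_L\lesssim n^{-2\alpha}$, and the second bound follows.

(ii) By (i), $\hat\psi(0)\asymp n$ and $0\le\hat\psi(0)-\hat\psi(\omega)\lesssim n^3\omega^2$.

(iii) We may assume $|\omega|\ge1/n$. Summation by parts gives
\begin{equation}\label{eq:parts}
\zeta(\omega)\hat\psi(\omega)=\sum\nolimits_{r\ge1}\big(\psi(r+1)-2\psi(r)+\psi(r-1)\big)\,\zeta(r\omega).
\end{equation}
If $p=1$, these second differences are nonnegative and sum to $V(\psi)\lesssim1/n$. This proves the claim for $p=1$.

Let $p\ge2$. At level $l\ge j$, put $h=2^{j-l}$ and $D\xi(r)=(\xi(r+1)-\xi(r))/h$. Define the seminorm
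\[
[\xi]=\sum_{i=1}^3\frac1{i!}\sup_r\frac{|D^i\xi(r)|}{(1+h|r|)^i}+\frac h{3\cdot4!}\sum_r\frac{|D^4\xi(r)|}{(1+h|r|)^6}.
\]
A shift by $O(1)$ positions changes the weights by a factor $e^{O(h)}$.

Up to such a shift, $D^iS_1\xi$ is obtained from $D^i\xi$ by inserting zeros and convolving with $2^{1-m}\binom m\cdot$, where $m=2p-i$. This is the identity $(1-z)^i(1+z)^{2p}=(1-z^2)^i(1+z)^m$. For $i\le3$, the operation is an average. For $i=4$, its filter is nonnegative with sum $2$, while $h$ is halved. Hence $[S_1\xi]\le e^{O(h)}[\xi]$.

For sequences with $|\xi_a|\le1$, the discrete Leibniz rule gives
\[
\Big[\prod\nolimits_a\xi_a\Big]\le e^{O(h)}\Big(\prod\nolimits_a(1+[\xi_a])-1\Big).
\]
Indeed, each term has at most four differenced factors, each shifted by at most four positions. In the fourth-order terms that involve several factors, we use the sup bounds and $h\sum_r(1+h|r|)^{-2}\le3$.

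Consequently, the sum of $\log(1+[\,\cdot\,])$ over the rebuilt nodes grows by a factor at most $\exp(O(2^{j-l}))$ from level $l$ to level $l+1$. The product of these factors is bounded. At level $j$, positive semidefiniteness gives $|D^2\xi|\le2V(\xi)$ for each node $\xi$. Together with $|D\xi(0)|=V(\xi)$, this gives $[\xi]\lesssim V(\xi)$. Since $E_j\le1$, we conclude that $[\psi]\lesssim1$.

Let $t=\lceil1/|\omega|\rceil\le n$ and $\Delta_t\psi=\psi(\cdot+t)-\psi$. Then $\Delta_t^4\psi$ is a sum of $t^4$ shifts of $\Delta_1^4\psi$, each by at most $4n$ positions. From $[\psi]\lesssim1$ and from (i), respectively, we get
\[
\sum_r|\Delta_t^4\psi(r)|(1+|r|/n)^{-6}\lesssim n(t/n)^4,\qquad\sum_r|\Delta_t^4\psi(r)|(1+|r|/n)^{42}\lesssim n .
\]
H\"older's inequality with exponents $8/7$ and $8$ yields $\sum_r|\Delta_t^4\psi(r)|\lesssim n(t/n)^{7/2}$. Since $|e^{it\omega}-1|\gtrsim1$, this proves (iii).
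\end{proof}

\subsubsection*{Correlations across depth}

Put $u_l=(1-\rho_l)^{-1/2}$ and $V_l=V(\Sigma_l)$. Since $\varphi_d$ is convex with $\varphi_d'>0$ on $[0,1]$,
\begin{equation}\label{eq:nonconst}
\Sigma_l-\Sigma_l^\infty\ge\prod\nolimits_{i<l}\varphi_d'(\rho_i^\infty)\cdot S^l\delta_0 .
\end{equation}
So $\Sigma_l$ is not constant, $V_l>0$, and $u_l$ is finite away from the origin.

\begin{lemma}\label{le:corr}
(a) $V_l\asymp4^{-\alpha l}$, $u_l^\infty\asymp l$, and $u_l[r]\gtrsim(2^l/r)^\alpha$ for $r\ge1$.

(b) There are integer constants $A>p$ and $j_0\ge2$ with the following property. For $j_0\le j\le l$, put $r_l^-=2^{l-j}+p$ and $r_l^+=A2^{l-j}-p$. Then
\[
u_l[r_l^-]-u_l^\infty\gtrsim2^{\alpha j},\qquad u_l[r_l^+]-u_l^\infty\lesssim2^{\alpha j}.
\]
\end{lemma}

\begin{proof}
(a) Lemma~\ref{le:relu}(b) gives $0\le V_l-V(\Gamma_l)\lesssim V_l^{3/2}$ and $Q(\Gamma_l)=Q(\Sigma_l)+O(V_l^{3/2})$. By \eqref{eq:VQ}, $V_l\lesssim4^{-\alpha l}$. For $p\ge2$, it also gives $Q(\Sigma_l),Q(\Gamma_l)\lesssim l8^{-l}$. By Lemma~\ref{le:step}(a), $1-\rho_l[r]\lesssim r^{2\alpha}V_l$, which is the bound on $u_l[r]$.

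Write $q_{l+1}=(1-\epsilon_l)q_l$. By \eqref{eq:VQ}, $0\le\epsilon_l\lesssim4^{-l}$, and $\epsilon_l=0$ if $p=1$. In the variable $u$, the map $\rho\mapsto\varphi_d(\rho)/(1-\epsilon_l)$ is
\[
T_l(u)=\Phi(u)\sqrt{\frac{1-\epsilon_l}{1-\epsilon_l\Phi(u)^2}} .
\]
Wherever it is finite, it satisfies
\begin{equation}\label{eq:T}
1\le\frac{T_l}{\Phi}\le(1-\epsilon_l\Phi^2)^{-1/2},\qquad1\le\frac{T_l'}{\Phi'}\le(1-\epsilon_l\Phi^2)^{-3/2}.
\end{equation}

Since $u_{l+1}^\infty=T_l(u_l^\infty)$, we have $u_l^\infty\gtrsim l$. By Lemma~\ref{le:relu},
\begin{equation}\label{eq:slope}
\varphi_d'(\rho_l^\infty)\ge e^{-O(1/l)} .
\end{equation}
The kernel $S^l\delta_0$ has sum $4^l$, a support of size $O(4^l)$, and its maximum at the origin. So $(S^l\delta_0)(0)\gtrsim1$, and \eqref{eq:nonconst} gives $u_l^\infty\lesssim l^{O(1)}$. Thus $\epsilon_l\Phi(u_l^\infty)^2$ is summable, and \eqref{eq:T} improves the bound to $u_l^\infty\lesssim l$.

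It remains to bound $V_l$ from below. If $p=1$, then $V_{l+1}\ge\frac12V_l(1-O(2^{-l/2}))$. If $p\ge2$, then $l^{-2}\asymp1-\rho_l[p2^l]\lesssim4^lV_l$, and therefore
\[
V_{l+1}\ge\tfrac14V_l-O(l8^{-l})\ge\tfrac14V_l\big(1-O(l^32^{-l})\big).
\]
In both cases, the relative losses are summable. Since every $V_l$ is positive, $V_l\gtrsim4^{-\alpha l}$.

(b) We have $r_{l+1}^\pm=2r_l^\pm\pm p$. By \eqref{eq:mono},
\[
u_{l+1}[r_{l+1}^-]\ge T_l(u_l[r_l^-]),\qquad u_{l+1}[r_{l+1}^+]\le T_l(u_l[r_l^+]).
\]
For large $j_0$, part (a) gives $u_j[r_j^-]-u_j^\infty\gtrsim2^{\alpha j}$. Above $u_l^\infty$, we have $T_l'\ge\exp(-O(l^{-2}))$. So this gap shrinks by at most a constant factor over all later stages, which proves the lower bound.

For the upper bound with $p=1$, take $A=2$. Then $u_j[1]\lesssim V_j^{-1/2}\lesssim2^{j/2}$, and $T_l'=\Phi'\le\exp(O(l^{-2}))$ above $u_l^\infty$. The gap thus grows by at most a constant factor.

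For $p\ge2$, let $r=A-p$. From $\zeta(r\omega)\ge r^2\zeta(\omega)-O(r^4\zeta(\omega)^2)$, we get
\[
1-\rho_j[r]\ge1-\rho_j(r,0)\ge cr^24^{-j}-O(r^4j8^{-j}).
\]
Hence $u_j[r]\lesssim2^j/r$, with a constant independent of $r$, once $j_0$ is large in terms of $r$. Let $c_1=\sup(\Phi(u)-u)$. We show by induction that
\[
u_l[r_l^+]\le2\big(u_j[r]+c_1(l-j)\big).
\]
If this holds up to stage $l$, then $\sum_{i=j}^l\epsilon_i\Phi(u_i[r_i^+])^2\lesssim r^{-2}+4^{-j}$. We choose $r$ and then $j_0$ so that this sum is at most $1/2$. The product of the factors $(1-\epsilon_i\Phi^2)^{-1/2}$ in \eqref{eq:T} is then at most $2$, which closes the induction. The product of the upper bounds on $T_i'$ over $[u_i^\infty,u_i[r_i^+]]$ is likewise bounded. So the gap stays $O(2^j)$.
\end{proof}

\subsubsection*{The tangent kernel in space}

Put $G_l=\Theta_l(0)-\Theta_l$ and $H_l=\Theta_l-\Theta_l^\infty$. The function $G_L$ will detect atoms of short scale, and $H_L$ those of long scale. We enlarge $j_0$ so that $2j\le2^{\alpha j}$ for $j\ge j_0$.

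\begin{lemma}\label{le:GH}
Let $j_0\le j\le L$, $n=2^{L-j}$ and $s=2^{\alpha j}$. Then
\begin{align*}
G_L[n]&\lesssim L(L-j+1)/s, & G_L[An]&\gtrsim L(L-j+1)/s\quad\text{if }s\ge L,\\
H_L[An]&\lesssim s, & H_L[n]&\gtrsim s\quad\text{if }s\le L .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:stage} and \eqref{eq:slope}, $\Theta_l^\infty\ge c+e^{-O(1/l)}\Theta_{l-1}^\infty$. Hence $\Theta_l\asymp l$ everywhere, for $l\ge1$. By monotonicity, it suffices to prove the bounds at $r_L^-$ in place of $n$, and at $r_L^+$ in place of $An$.

\textbf{Bounds on $G$.} Equation~\eqref{eq:stage} and Lemma~\ref{le:relu}(c) give, for $l\ge2$,
\[
G_l=X_l+\big((S\Theta_{l-1})(0)-S\Theta_{l-1}\big),\qquad X_l=q_l(\chi(1)-\chi(\rho_l))+(1-\varphi_d'(\rho_l))S\Theta_{l-1}\asymp\frac l{u_l}.
\]
At the offset $(1,0)$, this gives $V(\Theta_l)\le O(l2^{-\alpha l})+4^{-\alpha}V(\Theta_{l-1})$. So $V(\Theta_l)\lesssim l2^{-\alpha l}$, and $G_j[r_j^-]\lesssim j/s$. By \eqref{eq:mono} and Lemma~\ref{le:corr}(a), $G_l[r_l^-]\le G_{l-1}[r_{l-1}^-]+O(l/s)$ for $l>j$. Summation proves the upper bound.

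If $s\ge L$, then $u_l[r_l^+]\lesssim s$ for $j\le l\le L$. By \eqref{eq:VQ} and \eqref{eq:mono},
\[
G_l[r_l^+]\ge G_{l-1}[r_{l-1}^+]+cl/s-O(l2^{-\alpha l}).
\]
Summation gives $G_L[r_L^+]\ge(c(L-j)-O(1))L/s$. We also have $G_L[r_L^+]\ge X_L[r_L^+]\gtrsim L/s$. These two bounds imply the claim.

\textbf{Bounds on $H$.} Similarly, $H_l=\varphi_d'(\rho_l)SH_{l-1}+Z_l$, where, for $l\ge2$,
\[
Z_l=q_l(\chi(\rho_l)-\chi(\rho_l^\infty))+(\varphi_d'(\rho_l)-\varphi_d'(\rho_l^\infty))\Theta_{l-1}^\infty\asymp l\Big(\frac1{u_l^\infty}-\frac1{u_l}\Big)\asymp\frac{u_l-u_l^\infty}{u_l}.
\]
Since $1-\varphi_d'(\rho_l)\asymp1/u_l$, the value $H_l$ is a convex combination of $SH_{l-1}$ and a number of order $u_l-u_l^\infty$. Thus $H_l[r_l^+]\le\max(H_{l-1}[r_{l-1}^+],O(s))$. Since $H_j\lesssim j\lesssim s$, the upper bound follows.

If $s\le L$, then $j\le L/2$. For $L/2<l\le L$, Lemma~\ref{le:corr} and \eqref{eq:slope} give
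\[
H_l[r_l^-]\ge e^{-O(1/L)}H_{l-1}[r_{l-1}^-]+cs/L .
\]
Iterating over these stages proves the lower bound.
\end{proof}

\subsubsection*{The weight at each scale}

Fix a representation of $\Theta_L$ in $\mathcal K_L$. Let $M_j$ be the total weight of its atoms of index $j$, and put
\[
b_j=\min\big(2^{\alpha j},\,L(L-j+1)2^{-\alpha j}\big).
\]
Note that $b_j2^{-\alpha j}$ is nonincreasing, and that
\begin{equation}\label{eq:b}
b_i\le(1+|i-j|)\,2^{\alpha|i-j|}\,b_j .
\end{equation}

\begin{lemma}\label{le:mass}
We have $M_j\lesssim b_j$ for all $j$. For $j_0\le j\le L$, there is an index $i=j+O(1)$ with $M_i\gtrsim b_j$.
\end{lemma}

\begin{proof}
Take a large integer constant $B\ge j_0$. By Lemma~\ref{le:atom}(i), an atom of index $j$ has $\psi^2\le1/2$ at $2^{L-j+B}$. If $j+B\le L$, it has $\psi^2\ge1/2$ at $A2^{L-j-B}$. Hence
\[
M_j\le2G_L[2^{L-j+B}],\qquad M_j\le2H_L[A2^{L-j-B}],
\]
and Lemma~\ref{le:GH} gives the two bounds that define $b_j$. If $j-B<j_0$ or $j+B>L$, the corresponding bound follows instead from $M_j\le\Theta_L(0)\lesssim L$.

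For the lower bound, use the notation of Lemma~\ref{le:GH}. If $s\ge L$, put $b=L(L-j+1)/s$. Then
\[
b\lesssim G_L[An]\lesssim\sum\nolimits_iM_i\min(1,4^{\alpha(i-j)}).
\]
If $s<L$, put $b=s$. Then
\[
b\lesssim H_L[n]\lesssim\sum\nolimits_iM_i\exp(-c2^{i-j}).
\]
In both cases $b\ge b_j$, and the bound $M_i\lesssim b_i$ shows that the $i$-th term is $\lesssim b(1+|i-j|)2^{-\alpha|i-j|}$. So the terms with $|i-j|$ above a large constant make up at most half of the sum. One of the remaining terms is therefore $\gtrsim b$.
\end{proof}

\subsubsection*{Completion of the proofs}

Let $k\ne0$, $\omega=2\pi k/N$ and $j=\lfloor\log_2\nu\rfloor$. Constant atoms do not contribute to $\lambda(k)$. Every other atom contributes its weight times $N^{-2}\hat\psi(\omega_1)\hat\psi(\omega_2)\ge0$. Moreover,
\[
4^j/b_j\asymp\nu^{2-\alpha}+\nu^{2+\alpha}/(L\ell).
\]
So Theorem~\ref{th:bil}, inequality \eqref{eq:nn1} and its reverse amount to comparing $N_0^2\lambda(k)$ with $b_j4^{-j}$.

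\textbf{Lower bound on the rate, for all $p\ge1$.} We prove
\begin{equation}\label{eq:lower}
N_0^2\lambda(k)\gtrsim b_j4^{-j}.
\end{equation}
Let $B\ge j_0$ be a large integer constant. If $j+B\le L$, Lemma~\ref{le:mass} and \eqref{eq:b} give an index $i=j+B+O(1)$ with $M_i\gtrsim b_j$. For large $B$, Lemma~\ref{le:atom}(ii) applies to the atoms of index $i$ at both $\omega_1$ and $\omega_2$. This gives \eqref{eq:lower}.

If $j+B>L$, we use only the last stage. By \eqref{eq:stage},
\begin{equation}\label{eq:last}
\Theta_L-\Theta_{L-1}^\infty\,\varphi_d'(\rho_L)\in\mathcal K_L,\qquad\Theta_{L-1}^\infty\gtrsim L .
\end{equation}
The $m$-th power of $\rho_L$ is a probability mixture of atoms with $\mathbb E\psi(r)=\rho_L(r,0)^m$. Let $m\ge3q_L/V_L$, a threshold of order $4^{\alpha L}$. Then $\mathbb E\psi(1)\le1/8$, so $\psi(1)\le1/4$ with probability at least $1/2$. Such an atom satisfies $\psi(r)\le4^{-|r|}$, and hence $\hat\psi\ge1/3$ everywhere. Summing the coefficients in Lemma~\ref{le:relu}(a) over these $m$ gives $N^2\lambda(k)\gtrsim L2^{-\alpha L}$. Since $L-j=O(1)$, this is \eqref{eq:lower}.

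\textbf{Upper bound on the rate.} Suppose that $p\ge2$, or that $p=1$ and $\nu'\ge\kappa\nu$. Lemma~\ref{le:atom}(iii) and Lemma~\ref{le:mass} give
\[
N_0^2\lambda(k)\lesssim\sum_{i\ge j}b_i4^{-i}+\sum_{i<j}b_i4^{-i}\,2^{-\frac72(j-i)} .
\]
For $p=1$, we have used the decay in both coordinates, whose total exponent is $4$. By \eqref{eq:b} and $2+\alpha<7/2$, both sums are $O(b_j4^{-j})$. This proves Theorem~\ref{th:bil} and the first part of Theorem~\ref{th:nn}.

\textbf{The anisotropic bounds.} Let $p=1$. Since $M_i\lesssim L^22^{-i/2}$, Lemma~\ref{le:atom}(iii) gives
\[
N_0^2\lambda(k)\lesssim L^2\nu^{-2}\sum\nolimits_i2^{-i/2}(1+2^{-i}\nu')^{-2}\lesssim L^2\nu^{-2}(\nu')^{-1/2}.
\]
This is the left inequality of \eqref{eq:nn2}.

For the right inequality, choose $i\ge j_0$ with $2^i\asymp\nu'+L^2$. If $\nu\le2^i$, the claim follows from \eqref{eq:nn1}. Otherwise $i\le L$, and we put $n=2^{L-i}$. By Lemma~\ref{le:corr},
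\[
1-\rho_L(An,0)\ge\tfrac12(1-\rho_L[An])\gtrsim2^{-i},\qquad1-\rho_L(1,0)\lesssim2^{-L}.
\]
Let $B$ be a large constant and $B2^i\le m\le2B2^i$. A random atom of the $m$-th power of $\rho_L$ then has $\mathbb E\psi(An)\le1/4$ and $\mathbb EV(\psi)\lesssim1/n$. By Markov's inequality and $1-\psi(An)\le AnV(\psi)$, it satisfies $V(\psi)\asymp1/n$ with probability at least $1/4$.

If $m$ and $m+1$ both lie in this range, the power $2m+1$ gives weight at least $1/16$ to products $\psi=\psi_1\psi_2$ of two such atoms. By convexity and the ratio property, for $1\le r\le\lceil cn\rceil$,
\[
\psi(r+1)-2\psi(r)+\psi(r-1)\ge\prod_{a=1,2}\big(\psi_a(r-1)-\psi_a(r)\big)\ge\prod_{a=1,2}V(\psi_a)\psi_a(r-1)\gtrsim n^{-2}.
\]
Since $\sum_{r=1}^R\zeta(r\omega)\gtrsim R\min(1,R^2\omega^2)$ for $|\omega|\le\pi$, equation \eqref{eq:parts} gives $\hat\psi(\omega)\gtrsim n(1+n|\omega|)^{-2}$. The coefficients of these powers in $\varphi_d'$ sum to $\gtrsim2^{-i/2}$. By \eqref{eq:last},
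\[
N_0^2\lambda(k)\gtrsim L2^{-i/2}\nu^{-2}\gtrsim\nu^{-2}(\nu')^{-1/2}.
\]
This completes the proof of Theorem~\ref{th:nn}.\qed

\subsection{Proof of Theorem~\ref{th:zero}}\label{app:zero}

\begin{proof}
For $p=0$, we have $(SF)(r)=F(r/2)$ if both coordinates of $r$ are even, and $(SF)(r)=0$ otherwise. Define
\[
t_0=\vartheta_0=0,\qquad t_m=\varphi(t_{m-1}),\qquad a_m=1-\varphi'(t_{m-1}),\qquad\vartheta_m=t_m+(1-a_m)\vartheta_{m-1}.
\]
For $r\ne0$, let $2^v$ be the largest power of $2$ dividing both coordinates. Induction on the stage shows that
\[
(\Gamma^{dl}(r),\Theta^{dl}(r))=(t_m,\vartheta_m),\qquad m=d\min(v+1,l).
\]
Also $\Theta^{dl}(0)=dl+1$. Therefore
\[
\Theta^{dL}(r)=(dL+1-\vartheta_{dL})\,\delta_0(r)+\sum_{n=0}^{L-1}(\vartheta_{d(n+1)}-\vartheta_{dn})\,\mathbf 1[r\in2^n\Z^2].
\]
The Fourier coefficients of $\delta_0$ are $N^{-2}$, and those of $\mathbf 1[r\in2^n\Z^2]$ are $4^{-n}\mathbf 1[2^nk\equiv0]$. This is the stated formula, with $c_n=\vartheta_{d(n+1)}-\vartheta_{dn}$ and $\lambda_{\min}=(dL+1-\vartheta_{dL})/N^2$.

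It remains to estimate these numbers. By Lemma~\ref{le:relu} with $d=1$, the sequence $(1-t_m)^{-1/2}$ has increments $\asymp1$. Hence $a_m\asymp1/m$, $a_m-a_{m+1}\asymp m^{-2}$ and $t_{m+1}-t_m\asymp m^{-3}$. Since $a_m\le1/2$, it follows that $\vartheta_m\asymp m$. Next,
\[
\vartheta_{m+1}-\vartheta_m=(1-a_{m+1})(\vartheta_m-\vartheta_{m-1})+\big(t_{m+1}-t_m+(a_m-a_{m+1})\vartheta_{m-1}\big),
\]
and the last bracket is $\asymp a_{m+1}$. So each increment is a convex combination of the previous one and a number of order $1$. This gives $c_n\asymp1$. Finally, the sequence $m+1-\vartheta_m$ has increments $1-t_m+a_m\vartheta_{m-1}\asymp1$, so $\lambda_{\min}\asymp L/N^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{co:den}}\label{app:den}

\begin{proof}
We have $\|e_0\|=\|x+z\|\le3$ with probability tending to $1$. Apply Theorem~\ref{th:dyn} with $T=N^3$, $B=3$ and $\varepsilon=\delta=1/N$. Up to an error of norm $3/N$, the image $x_t-x$ has Fourier coefficients
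\[
(1-a_k)\hat z(k)-a_k\hat x(k),\qquad a_k=(1-\eta\lambda(k))^t .
\]
Recall that $\mathbb E|\hat z(k)|^2=N^{-2}$.

(a) Choose $j$ with $2^j\asymp N^{1/(\beta+1)}$, and $t$ with $\eta t\asymp4^j/b_j$. For large $L$, we have $j_0\le j<L$, $b_j=L(L-j+1)2^{-\alpha j}$ and $\eta t\le N^3$.

If $\nu\asymp2^i$ with $i\le j$, then \eqref{eq:lower} and $b_j\le2^{\alpha(j-i)}b_i$ give $\eta t\lambda(k)\gtrsim2^{j-i}$. The same bound holds for $k=0$ with $i=0$, because a nonnegative kernel has its largest Fourier coefficient at $0$. So the squared bias is at most $\sup_ka_k^2(1+|k|)^{-2\beta}\lesssim4^{-\beta j}$.

For the variance, average the identity $G_L(r)=\sum_k\lambda(k)(1-\cos(2\pi k\cdot r/N))$ over $r\in\{0,\dots,2^{L-j}-1\}^2$. For $|k|_\infty\ge N_02^j$, the average of the cosine is at most $1/2$. By Lemma~\ref{le:GH},
\[
\sum\nolimits_{|k|_\infty\ge N_02^j}\lambda(k)\le2G_L[2^{L-j}]\lesssim b_j .
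\]
So the variance is at most $N^{-2}\sum_k\min(1,\eta t\lambda(k))\lesssim4^j/N^2$. Both terms are $O(N^{-2\beta/(\beta+1)})$, and Markov's inequality completes the proof of (a).

(b) Put $a=(1-\eta\lambda_{\min})^t$. By Theorem~\ref{th:zero}, $a_k\le a$ for all $k$, with equality at $k=\pm(1,0)$. With probability tending to $1$, we have $\hat z(1,0)=o(1)$, and the other frequencies carry noise energy at least $1/2$. On this event, $\|x_t-x\|^2\ge ca^2+\frac12(1-a)^2-o(1)$ for all the steps $t$ considered. This is bounded below uniformly in $a\in[0,1]$.
\end{proof}

\end{document}
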